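# Minimax-Optimal Zeroth-Order Riemannian Fine-Tuning with Low-Rank Adapters for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zeroth-order (ZO) Riemannian methods train a low-rank adapter with two forward passes per step. A stationarity bound for such a method does not say whether the adapter can compete with a full-rank update, or at what cost. We answer both questions for convex losses on $m\times n$ matrices, $m\ge n$, whose gradients have spectral norm at most $G$ and are $L$-Lipschitz from the nuclear to the spectral norm. For $\varepsilon\le GR$, let $r_\varepsilon=1+LR^2/\varepsilon$. We give a tangent-probe method of rank $O(r_\varepsilon)$ that runs for $O(r_\varepsilon m\log(em)\,G^2R^2/\varepsilon^2)$ steps. Its expected average loss is within $\varepsilon$ of that of the best update of nuclear norm at most $R$, for every loss sequence fixed in advance. The lower bounds assume that $n$ is large, that $r_\varepsilon\le n$, and that $\varepsilon/(GR)$ is small but not exponentially small. Then every two-point method needs $\Omega\big(r_\varepsilon(m+n\log(em/r_\varepsilon))G^2R^2/\varepsilon^2\big)$ steps, even on independent and identically distributed data, and rank $\Omega(r_\varepsilon)$ is necessary. Methods that use only differences along directions drawn in advance need $\Omega(mnG^2R^2/\varepsilon^2)$ steps. If also $m\le2n$ and $r_\varepsilon\le\sqrt n$, our upper and lower bounds agree up to absolute constants, including the logarithm.

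**Index Terms**—Zeroth-order optimization, Riemannian optimization, low-rank adaptation, minimax complexity, online convex optimization.

## I. Introduction

Forward-only fine-tuning adapts a pretrained model from loss values alone, which avoids the activation memory of backpropagation [2]. The price is a number of steps that grows, in the worst case, with the number of trained parameters [3]. A common response is to impose low rank on the perturbations [4], [5] or on the update itself.

Wang *et al.* [1] recently placed the update on a fixed-rank manifold and drew each perturbation from its tangent space. For their method, ZO-RGD, they prove a stationarity bound whose leading term involves the manifold dimension, provided that the smallest singular value stays bounded below. Their experiments compare it with methods that train the full matrix. The bound does not address that comparison, because a stationary point on the manifold may be far worse than the best full update. Three questions remain. Can a method that stores only an adapter compete with the best update of any rank? How many forward passes does this take? Do tangent probes gain anything over probes that ignore the iterate?

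In this paper, we answer these questions for smooth convex losses on a nuclear-norm ball of radius $R$. Such losses arise when a convex loss is composed with the linearization of a network at its pretrained weights [6]. With smoothness constant $L$ and target accuracy $\varepsilon$, the governing quantity is
$$r_\varepsilon\triangleq1+LR^2/\varepsilon .$$
When $r_\varepsilon\le n$, this is the rank that the accuracy requires, and the query complexity is set by the dimension $r_\varepsilon(m+n)$ of the corresponding manifold. In particular, it grows as $\varepsilon^{-3}$ for $LR^2/n\ll\varepsilon\ll LR^2$, although the problem is convex. Table I summarizes the bounds.

**TABLE I.** Steps to reach accuracy $\varepsilon$, in units of $G^2R^2/\varepsilon^2$, where $G$ bounds the spectral norm of the gradients. Here $m\ge n\ge r_\varepsilon$, and the lower bounds require the conditions of Theorem 2.

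| Method | Steps | Stored numbers |
|---|---|---|
| Two-point mirror descent [7] | $O(mn\log(en))$ | $O(mn)$ |
| Any method with non-adaptive probes (Theorem 2) | $\Omega(mn)$ | unrestricted |
| Proposed method (Corollary 1) | $O(r_\varepsilon m\log(em))$ | $O(r_\varepsilon m)$ |
| Any two-point method (Theorem 2) | $\Omega(r_\varepsilon(m+n\log(em/r_\varepsilon)))$ | unrestricted |

### A. Related Work

Duchi *et al.* [3] and Shamir [7] established optimal two-point rates in the Euclidean and $\ell_1$ geometries. For globally Lipschitz losses, Theorem 1 of [7] with a Schatten-norm regularizer gives the first row of Table I. This is the best earlier bound that we know for arbitrary loss sequences in our class. Allen *et al.* [8] reduce the query cost by compressed sensing when gradients are nearly low-rank, which we do not assume. Huang *et al.* [9] showed that adaptive power iterations improve the dimension dependence of stochastic low-rank bandits. Blanchard *et al.* [10] treat adversarial bandit principal component analysis. Both use one-point feedback and rewards that are linear in a matrix variable.

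Our basic step is a ZO form of Oja's iteration [11], which is well understood on independent data [12]. For arbitrary sequences, Garber [13] conjectured that a fixed real step size can give linear regret, and this was proved in [14]. A recent linear-memory method attains nearly optimal regret from one exact matrix–vector product per round [15]. We observe only a scalar, so our noise depends on the iterate, and the iteration is no longer a fixed matrix product applied to a random start.

We borrow several tools. Lemma 1 is a half-disc version of the complex interpolation argument behind the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [16]. The stacking of linear learners comes from online boosting and online Frank–Wolfe methods [17], [18]. The rank lower bound follows a standard sparsity argument [19]. Bounding the growth of information under adaptive queries follows the approach of [20] for exact matrix–vector products; see also [21] for round lower bounds in matrix sensing. On independent data, we expect that Frank–Wolfe steps with a stochastic power method would recover our upper bound up to logarithms. Our analysis covers arbitrary data order and loses no further logarithm.

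### B. Contributions

1) We construct a two-pass tangent estimator that does not decrease the expected log-modulus of any complex affine function of the gradient, up to finite-difference error (Proposition 1). This property takes the place of unbiasedness in the analysis.

2) We prove a global regret bound against comparators of any rank, for smooth convex losses fixed in advance (Theorem 1). It needs no condition on the singular values of the iterates.

3) We prove lower bounds on queries and on rank, and we separate adaptive from non-adaptive probes (Theorem 2). For large, nearly square matrices, $r_\varepsilon\le\sqrt n$, and the accuracy range of Theorem 2, these determine the minimax complexity up to absolute constants (Corollary 2).

### C. Organization and Notation

Section II develops the method and Section III states the guarantees. Section IV discusses their scope and Section V concludes. The Appendix contains the remaining proofs.

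The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_*$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $(\cdot)^{\mathsf H}$ is the conjugate transpose. We write $d=m+n$ and $\mathcal{CN}(0,I)$ for the circular complex Gaussian law. The letters $C$, $C'$, and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

## II. Proposed Method

### A. Zeroth-Order Optimization

Two evaluations of a loss $F$ around a center $X$, along a probe $Z$ with radius $\tau>0$, give
$$\hat s=\frac{F(X+\tau Z)-F(X-\tau Z)}{2\tau}\approx\langle\nabla F(X),Z\rangle. \tag{1}$$
We say that a method has *non-adaptive probes* if it observes only such differences, and all its probes are drawn before the run. Its centers, radii, and updates may be arbitrary. MeZO [2], LOZO [4], and SubZero [5], applied to the full matrix, are of this type.

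### B. Fixed-Rank Manifold Geometry

We lift real rectangular matrices to Hermitian ones. For $Y\in\mathbb R^{m\times n}$, and for Hermitian $P\in\mathbb C^{d\times d}$ with upper right $m\times n$ block $P_{12}$, define
$$\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad\mathcal S(P)=2\operatorname{Re}P_{12}.$$
Then
$$\langle Y,\mathcal S(P)\rangle=\operatorname{tr}(\mathcal D(Y)P),\qquad\lambda_{\max}(\pm\mathcal D(Y))=\|Y\|_2. \tag{2}$$
By duality, $\|\mathcal S(P)\|_*\le\|P\|_*$.

A *component* is a unit vector $w\in\mathbb C^d$. It represents the point $ww^{\mathsf H}$ on the manifold of rank-one Hermitian matrices. Its image $\mathcal S(ww^{\mathsf H})$ has rank at most two and nuclear norm at most one. For $p\in\mathbb C^d$, the tangent vector $pw^{\mathsf H}+wp^{\mathsf H}$ gives the probe
$$Z=\mathcal S(pw^{\mathsf H}+wp^{\mathsf H}),\qquad\|Z\|_*\le2\|p\|,\qquad\langle Y,Z\rangle=2\operatorname{Re}\big(p^{\mathsf H}\mathcal D(Y)w\big). \tag{3}$$

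From components $w_1,\dots,w_k$ we form the nested adapters
$$X^{(0)}=0,\qquad X^{(j)}=(1-\alpha_j)X^{(j-1)}+\alpha_jR\,\mathcal S(w_jw_j^{\mathsf H}),\qquad\alpha_j=\frac2{j+1}. \tag{4}$$
Thus $\operatorname{rank}X^{(j)}\le2j$ and $\|X^{(j)}\|_*\le R$. When $X^{(k)}$ has rank $2k$, the probe of every component is tangent at $X^{(k)}$ to the manifold of rank-$2k$ matrices.

### C. Problem Formulation

Let $\mathcal B=\{X\in\mathbb R^{m\times n}:\|X\|_*\le R\}$, and let $F_t(X)$ be the loss of the update $X$ on minibatch $t$. In round $t$, a *two-point method* deploys an adapter $X_t\in\mathcal B$ and then evaluates $F_t$ at two points of $\mathbb R^{m\times n}$ of its choice. Its average regret is
$$\mathrm{Reg}_T=\frac1T\,\mathbb E\sum_{t=1}^TF_t(X_t)-\min_{X\in\mathcal B}\frac1T\sum_{t=1}^TF_t(X). \tag{5}$$
The comparator may have any rank. The loss is measured at the deployed adapter, not at the query points.

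In the *stochastic setting*, the $F_t$ are independent and identically distributed (i.i.d.) with finite mean $f$. The method outputs $\widehat X\in\mathcal B$, and its excess risk is $\mathbb Ef(\widehat X)-\min_{\mathcal B}f$. Since $X_t$ is independent of $F_t$, a regret bound valid for all sequences also bounds the excess risk of $X_t$ at a uniformly random $t$.

### D. ZO Riemannian Gradient Estimation

Draw the following independently:

- $p,q\sim\mathcal{CN}(0,I_d)$;
- $\omega=1\pm\mathrm i/\sqrt2$, with a uniform sign;
- $\varrho\ge1$, with $\mathbb P(\varrho>x)=x^{-3}$ for $x\ge1$.

Evaluate (1) along the probe (3), and set
$$\hat g=-\omega\,\hat s\,p+40G\varrho\,q. \tag{6}$$
The term $-\hat sp$ is the usual estimator of $-\mathcal D(\nabla F(X))w$. Since $\mathbb E\omega=1$ and $\mathbb E\omega^2=1/2$, the factor $\omega$ keeps its mean and makes its fluctuations circular to second order. The last term is a dither that dominates the higher-order deviations from circularity.

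### E. ZO Riemannian Optimization Algorithm

Each component has its own complex learning rate $z=\eta e^{\mathrm i\theta}$. The angle is drawn once, with density $\frac2\pi\cos^2\theta$ on $(-\pi/2,\pi/2)$. The update and retraction are
$$w\leftarrow\frac{w+z\hat g}{\|w+z\hat g\|}. \tag{7}$$

**Algorithm 1: ZO-RGD with complex learning rates (ZO-RGD-C)**

1. **Input:** $k$, $T$, $G$, $R$, learning rate $\eta$, radius $\tau$.
2. **Initialize:** independently for $j=1,\dots,k$, draw $w_j$ uniformly from the unit sphere of $\mathbb C^d$, and draw $z_j=\eta e^{\mathrm i\theta_j}$.
3. **For** $t=1,\dots,T$:
   - Deploy $X_t=X^{(k)}$.
   - Draw $j=j_t$ uniformly from $\{1,\dots,k\}$, and draw fresh $p,q,\omega,\varrho$.
   - Evaluate (1) for $F_t$, with center $X^{(j-1)}$ and the probe (3) at $w_j$.
   - Update $w_j$ by (6) and (7) with $z=z_j$.

The center $X^{(j-1)}$ does not depend on component $j$, which is essential to the proof.

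*Memory and time.* The state consists of $O(k(m+n))$ numbers. Query points have rank at most $2k+2$ and are available in factored form. Apart from the two forward passes, a step costs $O(m+n)$ operations.

## III. Theoretical Results

### A. Directional Properties of the Estimator

Our analysis tracks the logarithm of an overlap. Unbiased noise can lower the mean of such a logarithm. The estimator (6) is designed to prevent this.

**Proposition 1 (Logarithmic mean).** *Let $g\in\mathbb C^d$ with $\|g\|\le G$, and let $s=2\operatorname{Re}(p^{\mathsf H}g)$. Let $\delta$ be a real function of $p$ with $|\delta|\le\beta\|p\|^2$, where $\beta\le G/d$. Then $\hat g=\omega(s+\delta)p+40G\varrho q$ satisfies*
$$\|\mathbb E\hat g-g\|\le2\beta d,\qquad\mathbb E\|\hat g\|^2\le CdG^2. \tag{8}$$
*Moreover, for all $c\in\mathbb C$ and $h\in\mathbb C^d$,*
$$\mathbb E\log|c+h^{\mathsf H}\hat g|\ge\log|c+h^{\mathsf H}g|-\beta d/G. \tag{9}$$

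*Proof.* We have $\mathbb E[sp]=g$. For a unit vector $h$, put $\chi=h^{\mathsf H}p\sim\mathcal{CN}(0,1)$. Cauchy–Schwarz gives
$$\mathbb E|\omega\delta\chi|\le\sqrt{3/2}\,\beta\sqrt{d(d+1)}\le2\beta d,$$
which proves the first bound in (8). The second follows from $\mathbb E[s^2\|p\|^2]=2(d+1)\|g\|^2$, $\mathbb E[\delta^2\|p\|^2]\le\beta^2d(d+1)(d+2)$, and $\mathbb E\varrho^2=3$.

Inequality (9) is trivial for $h=0$, and by homogeneity we may otherwise assume $\|h\|=1$. Put $x=h^{\mathsf H}g$ and $\zeta=\omega s\chi-x$, so that $\mathbb E\zeta=0$. Phase invariance and Wick's formula give
$$\mathbb E(s\chi)^2=\mathbb E[(p^{\mathsf H}g)^2\chi^2]=2x^2.$$
Hence $\mathbb E\zeta^2=\frac12\cdot2x^2-x^2=0$. Since $s\sim\mathcal N(0,2\|g\|^2)$ and $\mathbb E|\chi|^8=24$, Hölder's inequality gives
$$(\mathbb E|\zeta|^4)^{1/4}\le\sqrt3\,(105\cdot24)^{1/8}G+G<40G/7.$$
Finally,
$$c+h^{\mathsf H}\hat g=(c+x)+\zeta+\omega\delta\chi+40G\varrho\,h^{\mathsf H}q.$$
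Divide by $40G$ and apply Lemma 2 of the Appendix. ∎

**Proposition 2 (Regret of one component).** *Let $A_1,\dots,A_N$ be fixed Hermitian matrices with $\|A_t\|_2\le G$, and let $0<\eta G\le1/d$. Draw $w_1$ and $z$ as in Algorithm 1. Iterate (7) with the estimator $\hat g_t$ of Proposition 1 for $g=A_tw_t$ and $\beta=\eta^2G^3$. The error $\delta_t$ may depend on $z$, on the past, and on $p_t$. Then*
$$\lambda_{\max}\Big(\sum_{t=1}^NA_t\Big)-\mathbb E\sum_{t=1}^Nw_t^{\mathsf H}A_tw_t\le C\Big(\frac{\log(ed)}\eta+\eta dG^2N\Big). \tag{10}$$

*Proof.* Condition on $z=\eta e^{\mathrm i\theta}$, and let $M(z)=(I+zA_N)\cdots(I+zA_1)$. Take a top left singular vector $h_{N+1}$ of $M(z)$, and define $h_t=(I+zA_t)^{\mathsf H}h_{t+1}$. These vectors are deterministic, and $\|h_1\|=\|M(z)\|_2>0$.

Write $y_t=w_t+z\hat g_t$, so that $y_t=\|y_t\|w_{t+1}$. Apply (9), given the past, with $c=h_{t+1}^{\mathsf H}w_t$ and $h=\bar zh_{t+1}$. Since $c+h^{\mathsf H}A_tw_t=h_t^{\mathsf H}w_t$, we obtain
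$$\mathbb E\log|h_{t+1}^{\mathsf H}w_{t+1}|+\mathbb E\log\|y_t\|\ge\mathbb E\log|h_t^{\mathsf H}w_t|-\eta^2dG^2.$$
The variable $|h_1^{\mathsf H}w_1|^2/\|h_1\|^2$ is $\mathrm{Beta}(1,d-1)$, so its mean logarithm is $-\sum_{i<d}1/i\ge-\log(ed)$. All the logarithms above have integrable positive parts, so by induction they are integrable. Telescoping and using $|h_{N+1}^{\mathsf H}w_{N+1}|\le1$ gives
$$\sum_t\mathbb E\log\|y_t\|\ge\log\|M(z)\|_2-\tfrac12\log(ed)-\eta^2dG^2N.$$

In the other direction, $\log\|y_t\|\le\operatorname{Re}(zw_t^{\mathsf H}\hat g_t)+\eta^2\|\hat g_t\|^2/2$. The number $w_t^{\mathsf H}A_tw_t$ is real, so (8) yields
$$\log\|M(z)\|_2\le\eta\cos\theta\;\mathbb E\Big[\sum_tw_t^{\mathsf H}A_tw_t\,\Big|\,\theta\Big]+\tfrac12\log(ed)+C\eta^2dG^2N.$$
Integrate against $\frac2{\pi\eta}\cos\theta\,\mathrm d\theta$ over $(-\pi/2,\pi/2)$. The first term on the right becomes the unconditional expectation in (10), because $\theta$ has density $\frac2\pi\cos^2\theta$. By Lemma 1, the left side is at least $\lambda_{\max}(\sum_tA_t)-\eta G^2N$. ∎

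### B. Global Analysis of ZO-RGD-C

**Assumption 1 (Losses).** Each $F_t$ is convex and differentiable on $\mathbb R^{m\times n}$. Moreover, $\|\nabla F_t(X)\|_2\le G$ on $\mathcal B$, and $\|\nabla F_t(X)-\nabla F_t(Y)\|_2\le L\|X-Y\|_*$ for all $X,Y$.

**Assumption 2 (Data order).** The sequence $F_1,\dots,F_T$ is arbitrary, but does not depend on the randomness of the method.

The smoothness condition is implied by $L$-smoothness in the Frobenius norm.

**Theorem 1 (Global regret bound).** *Let Assumptions 1 and 2 hold, and let $k\ge1$ and $T\ge kd\log(ed)$. Run Algorithm 1 with*
$$\eta=\frac1G\sqrt{\frac{k\log(ed)}{dT}}$$
*and any $\tau>0$ such that $2L\tau\le\eta^2G^3$. Then every $X_t$ has rank at most $2k$, and*
$$\mathrm{Reg}_T\le CGR\sqrt{\frac{k(m+n)\log(ed)}T}+\frac{8LR^2}{k+1}. \tag{11}$$

*Proof.* See the Appendix. ∎

The first term in (11) depends on the size of the adapter. The second is the price of limited rank.

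**Corollary 1 (Manifold-dimension scaling).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le GR$. With $k=\lceil16r_\varepsilon\rceil$ and $T=\lceil C'kd\log(ed)\,G^2R^2/\varepsilon^2\rceil$, Algorithm 1 has $\mathrm{Reg}_T\le\varepsilon$. In the stochastic setting, a uniformly chosen iterate has excess risk at most $\varepsilon$.*

*Proof.* For large $C'$, the condition on $T$ holds and each term in (11) is at most $\varepsilon/2$. The last claim follows from Section II-C. ∎

### C. Lower Bounds

The next theorem places no limit on memory, computation, or the rank and norm of the query points.

**Theorem 2 (Query and rank lower bounds).** *There are absolute constants $c_0,n_0$ with the following property. Let $m\ge n\ge n_0$, $L\ge0$, and $e^{-m/4}\le\varepsilon/(GR)\le c_0$, and put $r=\min\{n,r_\varepsilon\}$. Suppose that a randomized two-point method with $T$ rounds has excess risk at most $\varepsilon$ for every distribution of losses satisfying Assumption 1.*

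*(a) Its number of rounds satisfies*
$$T\ge c_0\,r\Big(m+n\log\frac{em}r\Big)\frac{G^2R^2}{\varepsilon^2}.$$

*(b) If it has non-adaptive probes, then $T\ge c_0\,mn\,G^2R^2/\varepsilon^2$.*

*(c) If its output always has rank at most $\rho$, then $\rho\ge r/11$.*

*Proof.* See the Appendix. ∎

**Corollary 2 (Minimax complexity).** *Let $m,n,\varepsilon$ be as in Theorem 2, with $m\le2n$ and $r_\varepsilon\le\sqrt n$. Under Assumption 1, the least number of rounds in which a two-point method can guarantee accuracy $\varepsilon$ is*
$$\Theta\Big(\Big(1+\frac{LR^2}\varepsilon\Big)\,n\log n\;\frac{G^2R^2}{\varepsilon^2}\Big).$$
*This holds both for the regret under Assumption 2 and for the excess risk on i.i.d. data. Algorithm 1 attains it with rank of optimal order.*

*Proof.* Combine Corollary 1 with Theorem 2(a) and (c), using $\log(em/r_\varepsilon)\ge\frac12\log n$. By Section II-C, a lower bound on excess risk is also a lower bound on regret. ∎

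In this regime, non-adaptive probes need at least a constant times $n/(r_\varepsilon\log n)$ as many rounds as Algorithm 1.

## IV. Discussion

*Several weight blocks.* Place the trained blocks on the diagonal of one large matrix, and let the loss ignore the other entries. Extracting the diagonal blocks does not increase the nuclear norm, and the gradient is block diagonal. Theorem 1 therefore applies with $d=\sum_\ell(m_\ell+n_\ell)$. The budget $R$ then bounds the sum of the nuclear norms, $G$ bounds the largest spectral norm, and each block has rank at most $2k$.

*Other regimes.* For all $m\ge n\ge r_\varepsilon$ in the range of Theorem 2, our bounds differ by a factor $O(\log m)$ at most. For $r_\varepsilon\ge n$, Theorem 2(a) matches the first row of Table I up to a logarithm. The advantage over dense probes comes from gradients of high stable rank. If $\|\nabla F_t\|_{\mathrm F}^2\le\rho G^2$ everywhere, the bound of [7] improves from $mn\log(en)$ to $m\rho\log(en)$.

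*Limitations.* The results concern convex losses and hold in expectation. They do not cover losses chosen in response to the iterates. ZO-RGD-C differs from ZO-RGD [1], and we claim no global guarantee for the latter. The constants are large, mainly because of the dither, and we have run no experiments.

## V. Conclusion

For smooth convex losses with spectrally bounded gradients, a forward-only method that stores a low-rank adapter can compete with every update in a nuclear-norm ball, in any fixed data order. Under the conditions of Corollary 2, its rank and its number of forward passes are both optimal up to constants, and non-adaptive probes cannot match it. The exact logarithmic factor for very rectangular matrices, or for $r_\varepsilon$ close to $n$, remains open.

## Appendix: Analysis of ZO-RGD-C and Lower Bounds

### Technical Lemmas

**Lemma 1 (Half-disc inequality).** *Let $A_1,\dots,A_N$ be Hermitian with $\|A_t\|_2\le G$, and let $0<\eta G<1$. Then $M(z)=(I+zA_N)\cdots(I+zA_1)$ satisfies*
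$$\lambda_{\max}\Big(\sum_tA_t\Big)\le\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}\log\|M(\eta e^{\mathrm i\theta})\|_2\cos\theta\,\mathrm d\theta+\eta G^2N.$$

*Proof.* Put $H(z)=\log\|M(z)\|_2+\frac12G^2N\operatorname{Re}z^2$. On $|z|\le\eta$, the matrix $M(z)$ is invertible, so $H$ is continuous. It is subharmonic, because $\log\|M(z)\|_2$ is the supremum of $\log|a^{\mathsf H}M(z)b|$ over unit vectors $a,b$. For real $y$, we have $\|I+\mathrm iyA_t\|_2^2\le1+y^2G^2$. Hence $H\le0$ on the imaginary diameter.

Extend the values of $H$ on the right half of the circle $|z|=\eta$ to be odd under $z\mapsto-\bar z$, and let $\widetilde H$ be their Poisson integral. This function is bounded and harmonic. It vanishes on the imaginary diameter and has boundary values $H$ on the open right arc. The maximum principle for functions bounded above allows finitely many exceptional boundary points [22], so $H\le\widetilde H$ on the right half-disc.

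The Poisson kernel is $1+2\sum_{l\ge1}(x/\eta)^l\cos l\theta$ at a real point $x$. Therefore, as $x\downarrow0$,
$$\widetilde H(x)=\frac{2x}{\pi\eta}\int_{-\pi/2}^{\pi/2}H(\eta e^{\mathrm i\theta})\cos\theta\,\mathrm d\theta+O(x^3).$$
Also $M(x)=I+x\sum_tA_t+O(x^2)$, so $H(x)=x\lambda_{\max}(\sum_tA_t)+O(x^2)$. Compare the first-order terms. Since $\int_{-\pi/2}^{\pi/2}\cos2\theta\cos\theta\,\mathrm d\theta=2/3$, the quadratic part of $H$ contributes $2\eta G^2N/(3\pi)\le\eta G^2N$. ∎

**Lemma 2 (Dither).** *Let $\zeta,b$ be complex random variables with $\mathbb E\zeta=\mathbb E\zeta^2=0$, $\mathbb E|\zeta|^4\le7^{-4}$, and $\mathbb E|b|<\infty$. Let $\gamma\sim\mathcal{CN}(0,1)$ and $\varrho$ (as in Section II-D) be independent of each other and of $(\zeta,b)$. Then, for every $c\in\mathbb C$,*
$$\mathbb E\log|c+\zeta+b+\varrho\gamma|\ge\log|c|-\mathbb E|b|.$$

*Proof.* By circular symmetry and Jensen's formula,
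$$\phi(x)\triangleq\mathbb E\log|x+\varrho\gamma|=\mathbb E\log\max\{|x|,\varrho|\gamma|\}.$$
This function has three properties.

(i) It is positive, since $\mathbb E\log\varrho=1/3$ and $\mathbb E\log|\gamma|>-0.29$.

(ii) It is $1$-Lipschitz, since its radial derivative at radius $a$ is $\mathbb P(\varrho|\gamma|<a)/a\le\min\{1,a^2\}/a\le1$.

(iii) If $0<|x|\le a$ and $a\ge1$, then
$$\phi(x)-\log|x|\ge\mathbb P(|\gamma|\ge1)\,\mathbb E\log^+(\varrho/a)=\frac1{3ea^3}.$$

By (ii), it suffices to prove $\mathbb E\phi(c+\zeta)\ge\log|c|$. By (i), we may assume $|c|>1$. With $y=\zeta/c$, we claim that
$$\phi(c+\zeta)\ge\log|c|+\operatorname{Re}\Big(y-\frac{y^2}2\Big)+\frac1{30|c|^3}-5|y|^3-16|c||y|^4. \tag{12}$$

If $|y|\le1/2$, then $\log|1+y|\ge\operatorname{Re}(y-y^2/2)-\frac23|y|^3$. Property (iii) with $a=3|c|/2$ gives (12), because $8/(81e)>1/30$.

If $|y|>1/2$, then $|y|+|y|^2/2\le5|y|^3$, and $\log|c|+1/30\le|c|\le16|c||y|^4$. The right side of (12) is then at most zero, and (i) applies.

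Taking expectations in (12) gives
$$\mathbb E\phi(c+\zeta)-\log|c|\ge|c|^{-3}\Big(\frac1{30}-\frac5{7^3}-\frac{16}{7^4}\Big)>0. \qquad∎$$

We use the following standard facts [23]. An $a\times b$ standard Gaussian matrix with $a\ge b$ has $\sigma_1\le\sqrt a+\sqrt b+x$, and also $\sigma_b\ge\sqrt a-\sqrt b-x$, each with probability at least $1-e^{-x^2/2}$. Moreover, $\mathbb E\sigma_1\le\sqrt a+\sqrt b$. By the Gaussian Poincaré inequality, $\mathbb E\sigma_1^2\le5a$.

**Lemma 3 (Information from adaptive measurements).** *Let $k\le n\le m$, and let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices. A method with an independent random seed observes*
$$y_i=\sqrt\beta\,\langle UV^\top,Z_i\rangle+\xi_i,\qquad i=1,\dots,N.$$
*Here $\|Z_i\|_{\mathrm F}\le1$, each $Z_i$ depends on the seed and on $y_1,\dots,y_{i-1}$, and each $\xi_i$ is standard normal given $U$, $V$, and the past. Let $\mathcal Y_i$ be generated by the seed and $y_1,\dots,y_i$. Put $\widehat U_i=\mathbb E[U\mid V,\mathcal Y_i]$ and $\mathcal I=\mathbb E\|\widehat U_N\|_{\mathrm F}^2$. Then*
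$$\mathcal I\le5\beta Nn,\qquad\mathcal I\le\frac{216\,\beta Nm}{\log(em/k)}. \tag{13}$$
*If the $Z_i$ depend only on the seed, then $\mathcal I\le\beta Nk$.*

*Proof.* We bound the posterior mean of each factor by the information collected about it, and then control the growth of a log-determinant. Define the $k\times k$ matrices
$$K_i^U=\beta\sum_{l\le i}V^\top Z_l^\top Z_lV,\qquad K_i^V=\beta\sum_{l\le i}U^\top Z_lZ_l^\top U.$$

*Step 1: the posterior.* Given $V$ and $\mathcal Y_i$, the matrix $U$ is Gaussian with covariance
$$\Sigma_i=(I+\Lambda_i)^{-1},\qquad\Lambda_i=\beta\sum_{l\le i}\operatorname{vec}(Z_lV)\operatorname{vec}(Z_lV)^\top.$$
Let $J_i=mI_k-\mathbb E[(U-\widehat U_i)^\top(U-\widehat U_i)\mid V,\mathcal Y_i]$. This is the partial trace of $I-\Sigma_i$ over the row index, and $K_i^U$ is that of $\Lambda_i$. Since $0\preceq I-\Sigma_i\preceq\Lambda_i$, we have
$$0\preceq J_i\preceq mI,\qquad J_i\preceq K_i^U,\qquad\mathcal I=\mathbb E\operatorname{tr}J_N.$$
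Hence $\mathcal I\le\beta\sum_l\mathbb E\|Z_lV\|_{\mathrm F}^2$. Each summand is at most $\mathbb E\|V\|_2^2\le5n$, and at most $k$ if $Z_l$ is independent of $V$. Only the second bound in (13) remains.

*Step 2: the posterior mean.* Fix $i$ and a unit vector $b\in\mathbb R^k$. The posterior law of $Ub$ is $\mathcal N(\widehat U_ib,\Gamma)$, with $\Gamma\preceq I$ and $\operatorname{tr}(I-\Gamma)=b^\top J_ib$. A Gaussian integral gives
$$2^{-m/2}\,\mathbb E\big[e^{\|Ub\|^2/4}\mid V,\mathcal Y_i\big]\ge\det(2I-\Gamma)^{-1/2}e^{\|\widehat U_ib\|^2/4}\ge e^{b^\top Qb},$$
where $Q=\frac14\widehat U_i^\top\widehat U_i-\frac12J_i$. The left side has mean one, so $\mathbb Ee^{b^\top Qb}\le1$. Also $\mathbb E\|Q\|_2\le5m/4+m/2\le2m$.

Let $a=\sqrt{k/m}$, and take an $a$-net $\mathcal N$ of the unit sphere with at most $(3/a)^k$ points. A net point within distance $a$ of a top eigenvector has $b^\top Qb\ge\lambda_{\max}(Q)-2a^2\|Q\|_2$. Writing $\lambda^+=\max\{\lambda_{\max}(Q),0\}$, we get
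$$\lambda^+\le\log\Big(1+\sum_{b\in\mathcal N}e^{b^\top Qb}\Big)+2a^2\|Q\|_2.$$
Put $\kappa=k\log(em/k)$. Jensen's inequality gives $\mathbb E\lambda^+\le k\log(4/a)+4k\le6\kappa$. Furthermore,
$$\widehat U_i^\top\widehat U_i\preceq2K_i^U+4\lambda^+I\preceq(2+4\lambda^+/\kappa)(\kappa I+K_i^U).$$
Thus $B_i=(\kappa I+K_i^U)^{-1/2}$ satisfies $\mathbb E\|\widehat U_iB_i\|_2^2\le26$.

*Step 3: the potential.* Both $B_i$ and $Z_{i+1}$ are determined by $V$ and $\mathcal Y_i$, and $\Sigma_i\preceq I$. Splitting $U$ into its posterior mean and its fluctuation gives
$$\mathbb E\|Z_{i+1}^\top UB_i\|_{\mathrm F}^2\le\mathbb E\|\widehat U_iB_i\|_2^2+\mathbb E\|B_i\|_{\mathrm F}^2\le26+k/\kappa\le27.$$
Let $K_i=\kappa I+K_i^U+K_i^V$. Since $K_i^{-1}\preceq B_i^2$,
$$\mathbb E\operatorname{tr}\big(K_i^{-1}(K_{i+1}^V-K_i^V)\big)\le27\beta.$$
Now exchange $U$ and $V$, keeping the same $a$ and $\kappa$. Because $n\le m$, Steps 1 and 2 apply again and give the same bound for the increment of $K^U$. Concavity of $\log\det$ then yields $\mathbb E\log\det(K_N/\kappa)\le54\beta N$.

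Since $J_N\preceq K_N^U$ and $0\preceq J_N\preceq mI$,
$$\log\det(K_N/\kappa)\ge\log\det(I+J_N/\kappa)\ge\frac{\operatorname{tr}J_N}m\log\Big(1+\frac m\kappa\Big).$$
With $x=m/k\ge1$, we have $1+m/\kappa\ge1+\sqrt x/2\ge\sqrt2\,x^{1/4}\ge(ex)^{1/4}$. This proves (13). ∎

### Proof of Theorem 1

Fix $X^\star\in\mathcal B$. Let $w_{t,j}$ and $X_t^{(j)}$ denote the state at the start of round $t$. Put
$$\nabla_{t,j}=\nabla F_t(X_t^{(j-1)}),\qquad S_{t,j}=R\,\mathcal S(w_{t,j}w_{t,j}^{\mathsf H}).$$
We regard each component as having its own independent supply of random variables.

*Regret of one component.* Fix $j$. Condition on the schedule $(j_t)$ and on the random variables of components $1,\dots,j-1$. Each component is influenced only by earlier ones, so all the matrices $A_t=-\mathcal D(\nabla_{t,j})$ are now fixed. They satisfy $\|A_t\|_2\le G$.

In a round with $j_t=j$, identity (3) gives $-\hat s=2\operatorname{Re}(p^{\mathsf H}A_tw_{t,j})+\delta$. By smoothness,
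$$|\delta|\le\tfrac12L\tau\|Z\|_*^2\le2L\tau\|p\|^2\le\eta^2G^3\|p\|^2.$$
Also $\eta G\le1/d$, because $T\ge kd\log(ed)$. Proposition 2 therefore applies to the rounds with $j_t=j$. By (2), $\langle\nabla_{t,j},S_{t,j}\rangle=-R\,w_{t,j}^{\mathsf H}A_tw_{t,j}$. For sums over these rounds, (2) also gives $-\langle\sum\nabla_{t,j},X^\star\rangle\le R\lambda_{\max}(\sum A_t)$. Removing the conditioning, we obtain
$$\mathbb E\sum_t\mathbf 1\{j_t=j\}\langle\nabla_{t,j},S_{t,j}-X^\star\rangle\le CR\Big(\frac{\log(ed)}\eta+\frac{\eta dG^2T}k\Big).$$
The index $j_t$ is uniform and independent of the state at the start of round $t$. Multiplying by $k$ and inserting $\eta$ gives
$$\mathbb E\sum_t\langle\nabla_{t,j},S_{t,j}-X^\star\rangle\le\mathcal E\triangleq CGR\sqrt{kdT\log(ed)}. \tag{14}$$

*Combining the components.* By (4), smoothness, and $\|S_{t,j}-X_t^{(j-1)}\|_*\le2R$,
$$F_t(X_t^{(j)})\le F_t(X_t^{(j-1)})+\alpha_j\langle\nabla_{t,j},S_{t,j}-X_t^{(j-1)}\rangle+2LR^2\alpha_j^2.$$
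Convexity gives $\langle\nabla_{t,j},X^\star-X_t^{(j-1)}\rangle\le F_t(X^\star)-F_t(X_t^{(j-1)})$. Define $\Delta_j=\mathbb E\sum_t\big(F_t(X_t^{(j)})-F_t(X^\star)\big)$. Then (14) yields
$$\Delta_j\le(1-\alpha_j)\Delta_{j-1}+\alpha_j\mathcal E+2LR^2T\alpha_j^2.$$
Multiplying by $j(j+1)$ gives
$$j(j+1)\Delta_j\le(j-1)j\,\Delta_{j-1}+2j\mathcal E+8LR^2T.$$
Summing over $j\le k$ gives $\Delta_k\le\mathcal E+8LR^2T/(k+1)$, which is (11). ∎

### Proof of Theorem 2

For $\mu>0$, define
$$\psi_\mu(X)=\max_{\|Y\|_2\le G/3}\Big\{\langle Y,X\rangle-\frac{\|Y\|_{\mathrm F}^2}{2\mu}\Big\},$$
and set $\psi_0=0$. The function $\psi_\mu$ is convex. Its gradient is $\mu X$ with the singular values clipped at $G/3$. This gradient is $\mu$-Lipschitz in the Frobenius norm and has the same rank as $X$.

Suppose that $\|\Theta\|_2\le G/3$ and $\|\Theta\|_*\le\mu R$, and let $f=\psi_\mu-\langle\Theta,\cdot\rangle$. Then $\Theta/\mu\in\mathcal B$ and $f(\Theta/\mu)=-\|\Theta\|_{\mathrm F}^2/(2\mu)$. Strong concavity of the maximization gives
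$$\operatorname{gap}(X)\triangleq f(X)-\min_{\mathcal B}f\ge\frac{\|\nabla\psi_\mu(X)-\Theta\|_{\mathrm F}^2}{2\mu}. \tag{15}$$

*Part (c).* A linear loss shows that $\rho\ge1$. Suppose that $2\rho\le n$ and $10\rho\le LR^2/\varepsilon$. Let $\Theta$ have exactly $2\rho$ nonzero singular values, all equal to $\lambda=5\varepsilon/R$. Take $\mu=2\rho\lambda/R\le L$ and $F_t=f$. By (15) and the Eckart–Young theorem, every $X$ of rank at most $\rho$ has
$$\operatorname{gap}(X)\ge\frac{\rho\lambda^2}{2\mu}=\frac{5\varepsilon}4,$$
a contradiction. Hence $2\rho>n$ or $10\rho>LR^2/\varepsilon$. In both cases $\rho\ge r/11$.

*The instances for (a) and (b).* Suppose that the claimed bound on $T$ fails. Since $r\log(em/r)\le m$, we then have $T\le2c_0mn\,e^{m/2}\le e^m$.

Put $\lambda=300\varepsilon/R$, which is at most $G/27$ for small $c_0$. We use one of two choices of $(k,\mu)$.

- *Curved case*, for part (a) when $LR\ge9\lambda$. Take $k=\min\{\lfloor n/16\rfloor,\lfloor LR/(9\lambda)\rfloor\}$ and $\mu=9k\lambda/R\le L$.
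- *Linear case*, for part (a) when $LR<9\lambda$, and for part (b). Take $k=1$ and $\mu=0$.

In part (a), both choices satisfy $r/C\le k\le r$. Draw $U,V$ as in Lemma 3, and let the $\Xi_t$ be i.i.d. standard Gaussian $m\times n$ matrices. Set
$$\Theta=\frac{\lambda\,UV^\top}{\sqrt{mn}},\qquad F_t(X)=\psi_\mu(X)-\Big\langle\Theta+\frac G{12\sqrt m}\,\Xi_t,\;X\Big\rangle. \tag{16}$$
Let $\widehat X$ be the output of the method on these losses.

Let $\mathcal G$ be the event on which
$$\|U\|_2\le3\sqrt m,\qquad\tfrac12\sqrt n\le\sigma_k(V)\le\|V\|_2\le3\sqrt n,\qquad\max_{t\le T}\|\Xi_t\|_2\le4\sqrt m.$$
The Gaussian facts above and $T\le e^m$ give $p_0\triangleq\mathbb P(\mathcal G^c)\le4e^{-n/32}$.

Fix $U,V$ satisfying the first two conditions. Then $\|\Theta\|_2\le9\lambda\le G/3$ and $\|\Theta\|_*\le9k\lambda$. Replace $\Xi_t$ by zero whenever $\|\Xi_t\|_2>4\sqrt m$. The resulting losses are i.i.d. and satisfy Assumption 1. By symmetry, their mean is $f=\psi_\mu-\langle\Theta,\cdot\rangle$. On $\mathcal G$ they coincide with (16). Since the gap is nonnegative, the hypothesis of the theorem gives
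$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{gap}(\widehat X)]\le\varepsilon. \tag{17}$$

*Reduction to Lemma 3.* The function $\psi_\mu$ is known to the method, so each value of (16) is one linear measurement. Orthonormalize the two query points of each round, completing arbitrarily if they are dependent. The noises in the two resulting measurements are conditionally independent Gaussians. The run can thus be simulated in the model of Lemma 3, with
$$N=2T,\qquad\beta=\frac{144\lambda^2}{nG^2}.$$
In part (b), the loss is linear, so a difference (1) is a measurement along the probe, whatever the center. We may then take $N=T$, with all $Z_i$ determined by the seed.

We assumed that the claimed bound on $T$ fails. For small $c_0$, Lemma 3 therefore gives $\mathcal I\le mk/2$. In part (a), we use the first bound in (13) if $m\ge n\log(em/r)$, and the second otherwise. In part (b), we use the non-adaptive bound.

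*Contradiction in the curved case.* Let $\bar U$ be the projection of
$$\frac{\sqrt{mn}}\lambda\,\nabla\psi_\mu(\widehat X)\,V(V^\top V)^{-1}$$
onto the Frobenius ball of radius $3\sqrt{mk}$. On $\mathcal G$, this ball contains $U$, so
$$\|\bar U-U\|_{\mathrm F}\le\frac{2\sqrt m}\lambda\,\|\nabla\psi_\mu(\widehat X)-\Theta\|_{\mathrm F}.$$
Since $\bar U$ is determined by $V$ and $\mathcal Y_N$, we have $\mathbb E\|\bar U-U\|_{\mathrm F}^2\ge mk-\mathcal I\ge mk/2$. The event $\mathcal G^c$ contributes at most $mk(18p_0+2\sqrt{3p_0})$ to this expectation, which is at most $mk/4$ for large $n_0$. Now (15) gives
$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{gap}(\widehat X)]\ge\frac1{2\mu}\cdot\frac{\lambda^2}{4m}\cdot\frac{mk}4=\frac{\lambda R}{288}>\varepsilon,$$
contradicting (17).

*Contradiction in the linear case.* Here $\operatorname{gap}(\widehat X)=R\|\Theta\|_2-\langle\Theta,\widehat X\rangle$, and $\mathbb E\|\Theta\|_2\ge0.9\lambda$ for large $n_0$. Conditioning on $V$ and $\mathcal Y_N$, and using $\|\widehat X\|_2\le R$, gives
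$$\mathbb E\langle\Theta,\widehat X\rangle=\frac\lambda{\sqrt{mn}}\,\mathbb E\big[\widehat U_N^\top\widehat XV\big]\le\lambda R\sqrt{\frac{\mathcal I}m}\le\frac{\lambda R}{\sqrt2}.$$
The event $\mathcal G^c$ contributes at most $2\lambda R\sqrt{p_0}$ to the expected gap. For large $n_0$, it follows that $\mathbb E[\mathbf 1_{\mathcal G}\operatorname{gap}(\widehat X)]\ge\lambda R/10>\varepsilon$. This again contradicts (17). ∎
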